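# Step sizes alone accelerate the projection method for angle-bounded variational inequalities, with application

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider solvable variational inequalities in a real Hilbert space whose operator is cocoercive and angle-bounded in the sense of Brezis and Browder. The operator need not be linear, strongly monotone or a gradient, and the feasible set need not be bounded. We construct positive step sizes, depending only on the two constants of the operator, for which the classical projection method converges weakly and reaches a residual $O(n^{-1-\delta})$ within $n$ steps. The gain $\delta>0$ is small and depends only on the angle bound. Thus acceleration requires neither a search direction with memory nor a potential function. In contrast, we prove that no convergent method with finite memory and constant coefficients has such a rate on this class. This includes the extragradient method with a constant-parameter conjugate gradient-type direction. We apply the result to multiclass migration equilibria with local asymmetric interactions.

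*2020 Mathematics Subject Classification.* 47H05, 47J25, 65K15.

*Key words and phrases.* Angle-bounded operator; conjugate gradient; long steps; variational inequality.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $W:C\to H$. We study the problem

$$\text{find }x^*\in C\text{ with }\langle W(x^*),y-x^*\rangle\ge0\quad\forall y\in C.\tag{1.1}$$

Its solution set is denoted by $\mathrm{VIP}(W,C)$. We measure accuracy by the residual $r(x)=\operatorname{dist}(0,W(x)+N_C(x))$, where $N_C$ is the normal cone.

The simplest scheme for (1.1) is the projection method

$$x_{j+1}=P_C(x_j-\lambda_jW(x_j)).\tag{1.2}$$

With a small constant step it converges for cocoercive $W$. Korpelevich's extragradient method [15] extends this to monotone Lipschitz operators, with residual $O(n^{-1/2})$ after $n$ steps [8]. Anchoring improves the residual to $O(n^{-1})$ [9].

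To speed up such schemes while storing few vectors, Iiduka and Uchida [14] and Iiduka [13] used directions modelled on the conjugate gradient method. Arzuka, Chaipunya and Kumam [2] carried this idea over to monotone operators on unbounded sets:

$$\begin{cases}d_{j+1}=-W(x_j)+\Theta_jd_j,\\ y_j=P_C(x_j+\lambda_jd_{j+1}),\\ x_{j+1}=P_C(x_j-\lambda_jW(y_j)).\end{cases}\tag{1.3}$$

They study weak convergence and report faster convergence in experiments, but give no rate.

For gradients of smooth convex functions, even (1.2) can be accelerated by occasional long steps. This was shown by Altschuler and Parrilo [1] and by Grimmer, Shu and Wang [11], and extended to constrained problems by Bok and Altschuler [5]. For linear systems the idea goes back to Young [22]. Other accelerated methods use a given decomposition of $W$ into a gradient and a remainder [10, 16], or use spectral information and have local guarantees [3].

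**Remark 1.1.** No deterministic method beats the order $1/n$ on the class of all cocoercive operators [20], so some further structure is needed. The nonlinear long-step proofs in [1, 5, 11] obtain it from the values of a convex potential. An equilibrium problem with asymmetric interactions has no potential. This raises the question whether a method as simple as (1.2) or (1.3) can be accelerated without one.

We answer this question for operators that are *$\sigma$-angle-bounded* [7], that is,

$$\langle W(z)-W(y),x-z\rangle\le\sigma\langle W(x)-W(y),x-y\rangle\quad\forall x,y,z\in C.\tag{1.4}$$

For $\sigma=1$ these are the 3-cyclically monotone operators. For solvable problems with $W$ cocoercive and $\sigma$-angle-bounded, $\sigma\ge1$, we prove the following.

- With predetermined steps, (1.2) converges weakly and has residual $O(n^{-1-\delta})$ along a prescribed geometric sequence of indices $n$. Here $\delta\ge c/(\sigma\log^2(2\sigma))$ for an absolute constant $c>0$ (Theorem 3.1).
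- With a constant step, (1.2) has residual $O(1/n)$ (Corollary 3.2).
- No convergent method with finite memory and constant coefficients improves this exponent $1$, even on linear examples in the plane (Theorem 4.2).

I know of no earlier result in which step sizes alone break the order $1/n$ on a class of nonlinear operators without a potential. The gain obtained here is much smaller than the one known for gradients, and it is not claimed to be optimal.

Two ideas are borrowed. Joining two schedules by a long step comes from [1, 12, 23]. Lemma 3.7 adapts the error estimate of Nochetto, Savaré and Verdi [18] for angle-bounded evolution equations. The new ingredients are an envelope of the squared residual, which replaces the potential, and an estimate showing that an orbit must either slow down or move almost in a straight line.

Section 2 collects the tools and Section 3 proves convergence. Section 4 treats constant coefficients, Section 5 gives the application, and Section 6 concludes.

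## 2. Preliminaries

**Definition 2.1.** The operator $W$ is *$1/L$-cocoercive* if

$$\|W(x)-W(y)\|^2\le L\langle W(x)-W(y),x-y\rangle\quad\forall x,y\in C.$$

If $W$ is $\ell$-Lipschitz and satisfies (1.4) on all of $H$, then it is cocoercive with $L=4\sigma\ell$. To see this, take $z=y+(W(x)-W(y))/(2\ell)$ in (1.4) with $x$ and $y$ interchanged (cf. [4]).

For the rest of this section, $W$ is cocoercive and $\sigma$-angle-bounded with $\sigma\ge1$. The operator $A=W+N_C$ is maximal monotone with domain $C$ [21]. Let $A^\circ x$ be the element of least norm in $Ax$, so that $r(x)=\|A^\circ x\|$. Let $J_h=(I+hA)^{-1}$. For $y\in C$, the vector $b=(y-J_hy)/h$ belongs to $A(J_hy)$, and monotonicity gives

$$r(J_hy)\le\|b\|\le r(y).\tag{2.5}$$

Completing a square gives, for $g,b,d\in H$ and $t>0$,

$$2\langle g-b,tg+d\rangle\ge t(\|g\|^2-\|b\|^2)-\|d\|^2/t.\tag{2.6}$$

**Lemma 2.1.** *Let $g_i\in Ax_i$ and $m_{ij}=\langle g_i-g_j,x_i-x_j\rangle$. Then*

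$$\langle g_1-g_2,x_3-x_1\rangle\le\sigma m_{23},\tag{2.7}$$

$$\langle g_1-g_2,x_3-x_4\rangle\le2\sigma m_{34}+m_{14}+m_{23}.\tag{2.8}$$

*Proof.* For $\zeta_i\in N_C(x_i)$ we have

$$\langle\zeta_1-\zeta_2,x_3-x_1\rangle\le\langle\zeta_2,x_1-x_3\rangle\le\langle\zeta_2,x_2-x_3\rangle.\tag{2.9}$$

The last term is nonnegative and at most $\langle\zeta_2-\zeta_3,x_2-x_3\rangle$. Adding (1.4) proves (2.7).

By (2.7), $\langle g_1-g_4,x_3-x_4\rangle\le\sigma m_{34}+m_{14}$ and $\langle g_3-g_2,x_3-x_4\rangle\le\sigma m_{34}+m_{23}$. Adding these to $\langle g_4-g_3,x_3-x_4\rangle\le0$ proves (2.8). □

**Lemma 2.2** ([6, Theorem 3.1]). *For each $x\in C$ there is a unique Lipschitz curve $z:[0,\infty)\to C$, called the flow from $x$, with $z(0)=x$ and $-z'\in Az$ almost everywhere. Its right derivative exists everywhere and equals $-A^\circ z(t)$. Both $r(z(t))$ and the distance between any two flows are nonincreasing in $t$.*

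**Lemma 2.3** ([19] and [2, Lemma 3.4]). *Let $T:C\to C$ be nonexpansive with $\operatorname{Fix}T\ne\emptyset$. Suppose that $x_j\in C$, that $\|x_j-Tx_j\|\to0$, and that*

$$\|x_{j+1}-w\|^2\le\|x_j-w\|^2+\alpha_j\quad\forall w\in\operatorname{Fix}T,$$

*where $\alpha_j\ge0$ and $\sum\alpha_j<\infty$. Then $x_j$ converges weakly to some $\pi\in\operatorname{Fix}T$, and $P_{\operatorname{Fix}T}x_j\to\pi$ strongly.*

## 3. Convergence

A monotone flow can circle forever at constant speed. We begin by showing that an angle-bounded flow cannot turn without slowing down.

**Lemma 3.4.** *Let $W$ be as in Section 2. Let $z$ be the flow from $x$, let $g(t)=A^\circ z(t)$, and let $v(t,\tau)$ be the mean of $g$ over $[t,t+\tau]$. For every $\theta>0$,*

$$\frac1\theta\int_0^\theta\|g(t)-v(0,\theta)\|^2dt\le12\big(r(x)^2-r(z(52\sigma\theta))^2\big).$$

*Proof.* Put

$$u(t,\tau)=r(x)^2-\|v(t,\tau)\|^2\ge0,\qquad U(t,\tau)=\sup_{0<\tau'\le\tau}u(t,\tau').$$

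Since $\tau v(t,\tau)=z(t)-z(t+\tau)$, both functions are nondecreasing in $t$. The left side of the assertion is at most $u(0,\theta)$.

Let $\xi(t)=v(t,\tau)-v(t+\tau,\tau)$. The parallelogram law gives

$$u(t,2\tau)=\tfrac12u(t,\tau)+\tfrac12u(t+\tau,\tau)+\tfrac14\|\xi(t)\|^2.\tag{3.10}$$

Let $v_1,\dots,v_4$ be the means of $g$ over the four quarters of $[t,t+2\tau]$. By (3.10) with $\tau/2$ in place of $\tau$, we have $\|v_i-v_{i+1}\|^2\le4U(t+\tau,\tau)$. Also $2\xi(t)=(v_1-v_2)+2(v_2-v_3)+(v_3-v_4)$. Hence $\|\xi(t)\|^2\le16U(t+\tau,\tau)$. Using this for all smaller $\tau$ as well, we get

$$U(t,2\tau)\le5U(t+\tau,\tau).\tag{3.11}$$

We now improve the factor $5$. Fix $T>0$ and put

$$U_*=U(t+T+3\tau,\tau),\qquad m(s,s')=\langle g(s)-g(s'),z(s)-z(s')\rangle.$$

For $\ell>0$ and almost every $s$ we have $2m(s,s+\ell)=\ell^2\partial_su(s,\ell)$. Thus, for $o,o'\in[0,2\tau]$, (3.11) gives

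$$\int_t^{t+T}m(s+o,s+o')\,ds\le2\tau^2U(t+T+2\tau,2\tau)\le10\tau^2U_*.$$

On the other hand,

$$\tau^2\|\xi(s)\|^2=\int_0^\tau\big\langle g(s+q)-g(s+q+\tau),\,[z(s)-z(s+\tau)]+[z(s+2\tau)-z(s+\tau)]\big\rangle dq.$$

By (2.8), the integrand is bounded by a nonnegative combination of terms $m(s+o,s+o')$, with total weight $4\sigma+4\le8\sigma$. Therefore $\int_t^{t+T}\|\xi\|^2\le80\sigma\tau U_*$. Average (3.10) over $[t,t+T]$, and again include all smaller $\tau$. This yields

$$U(t,2\tau)\le\Big(1+\frac{20\sigma\tau}{T}\Big)U(t+T+3\tau,\tau).$$

Apply this successively with $\tau=2^{-k}\theta$ and $T=20\sigma\theta\,2^{-k/2}$ for $k=1,2,\dots$. The product of the factors $1+2^{-k/2}$ is less than $12$, and the time shifts add up to less than $52\sigma\theta$. So $u(0,\theta)\le12U(52\sigma\theta,2^{-k}\theta)$ for all $k$. Letting $k\to\infty$ and using right differentiability finishes the proof. □

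**Assumption.**

- $(A_1)$ $C\subset H$ is nonempty, closed and convex.
- $(A_2)$ $W:C\to H$ is $1/L$-cocoercive and $\sigma$-angle-bounded, with $\sigma\ge1$.
- $(A_3)$ $\mathrm{VIP}(W,C)\ne\emptyset$.

For a finite list $S$ of step sizes, $S^M$ denotes $S$ repeated $M$ times.

> **Algorithm 1: The projection method with recursive long steps.**
>
> **Initialization.** Choose $x_0\in C$ and an integer $M\ge2$. Put $\rho=2M+\frac12$. Let $S_0$ consist of $3M$ ones, and define
> $$S_{k+1}=\big(S_k^M,\ \tau_k/2,\ S_k^M\big),$$
> where $\tau_k=3M\rho^k$ is the sum of the entries of $S_k$. Each list begins with the preceding one, so the lists define a sequence $h_0,h_1,\dots$.
>
> **Step $j$.** Compute $x_{j+1}=P_C\big(x_j-(h_j/L)W(x_j)\big)$.

Let $n_k$ be the length of $S_k$. Since $n_{k+1}=2Mn_k+1$, we have $n_k<4M(2M)^k$.

**Theorem 3.1.** *There is an absolute constant $c_0$ with the following property. Assume $(A_1)$–$(A_3)$, let $M\ge c_0\sigma\log(2\sigma)$, and put*

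$$R=\operatorname{dist}(x_0,\mathrm{VIP}(W,C)),\qquad\delta=\frac{\log(1+1/(4M))}{\log(2M)}.$$

*Then Algorithm 1 satisfies:*

(i) *$r(x_{n_k})\le LR\rho^{-k}\le LR\,(4M/n_k)^{1+\delta}$ for every $k\ge0$.*

(ii) *$\min_{j\le n}r(x_j)\le LR\,(8M^2/n)^{1+\delta}$ for every $n\ge3M$.*

(iii) *The whole sequence $\{x_j\}$ converges weakly to a solution $\pi$, and $P_{\mathrm{VIP}(W,C)}x_j\to\pi$ strongly.*

The proof needs some notation and five lemmas. Replacing $W$ by $W/L$, we take $L=1$ in all proofs of this section.

A *schedule* $S$ is a finite concatenation of triples $(1,1,1)$ of *short* steps and of single *long* steps $h>0$. We write $\tau$ for the sum of all its steps, $p$ for the sum of the squares of its long steps, and $t_i=\sum_{l<i}h_l$.

The *orbit* of $x\in C$ is given by $x_0=x$ and $x_{i+1}=P_C(x_i-h_iW(x_i))$. Its last point is denoted by $Fx$. The *implicit orbit* is obtained by replacing each long step by $J_{h_i}$, and is used only in the proofs. Define

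$$E(x)=\sum_{i\text{ long}}h_i^2\big(r(x_i)^2-r(Fx)^2\big)_+,\qquad V(x,s)=\inf_{y\in C}\{\|x-y\|^2+s\,r(y)^2\}.$$

**Definition 3.2.** Let $a>0$. A schedule is *$a$-smoothing* if

$$V(Fx,s)+a\,r(Fx)^2+E(x)\le V(x,s+a)\quad\forall x\in C,\ s\ge0.\tag{3.12}$$

Taking $s=0$ gives

$$a\,r(Fx)^2+E(x)\le\|x-y\|^2+a\,r(y)^2\quad\forall x,y\in C.\tag{3.13}$$

In particular, $0\le E(x)\le a(r(x)^2-r(Fx)^2)$.

We also record some facts about one step. Let $x^+=P_C(x-hW(x))$ and $v=(x-x^+)/h$. Then $v-W(x)\in N_C(x^+)$, so

$$\|v\|^2\le\langle W(x),v\rangle\le\langle A^\circ x,v\rangle,\qquad\|v\|\le r(x).\tag{3.14}$$

The vector $g^+=v-W(x)+W(x^+)$ belongs to $Ax^+$. If $h=1$, cocoercivity gives $\langle g^+,v-g^+\rangle\ge0$, and hence

$$\|g^+\|^2\le\langle g^+,v\rangle,\qquad\|g^+\|^2+\|W(x)-W(x^+)\|^2\le\|v\|^2\le r(x)^2.\tag{3.15}$$

By (2.5) and (3.15), the residual is nonincreasing along implicit orbits.

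**Lemma 3.5.** *Let $g\in Az$.*

(i) *Let $x^+$ follow $x\in C$ by a step $h$. For $y\in C$ put $y^+=J_hy$ and $b=(y-y^+)/h$. Then*

$$\|x^+-y^+\|^2\le\|x-y\|^2+h^2(r(x)^2-\|b\|^2)-\frac{2h}\sigma\langle g-b,x-z\rangle.$$

(ii) *Let $(x_i)$ and $(y_i)$ be orbits of $(1,1,1)$. There is $b$ with $\|b\|\le r(y_0)$ such that*

$$\|x_3-y_3\|^2\le\|x_0-y_0\|^2-\frac1\sigma\langle g-b,x_1-z\rangle.$$

(iii) *The schedule $(1,1,1)$ is $1/(6\sigma)$-smoothing.*

*The inequalities in* (i) *and* (ii) *also hold with their last terms omitted.*

*Proof.* (i) Put

$$\Gamma=\langle W(x)-b,x-y^+\rangle=\langle W(x)-W(y^+),x-y^+\rangle+\langle b-W(y^+),y^+-x\rangle.$$

Both terms are nonnegative. By (1.4) and (2.9), $\sigma\Gamma\ge\langle g-b,x-z\rangle$. The projection inequality and (3.14) give

$$\begin{aligned}\|x^+-y^+\|^2&\le\|x-y^+\|^2-2h\langle W(x),x-y^+\rangle+h^2(2\langle W(x),v\rangle-\|v\|^2)\\&\le\|x-y^+\|^2-2h\langle b,x-y^+\rangle-2h\Gamma+h^2r(x)^2.\end{aligned}$$

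The first two terms in the last line add up to $\|x-y\|^2-h^2\|b\|^2$.

(ii) Let $g_i\in Ax_i$ and $b_i\in Ay_i$, $i\ge1$, be the vectors $g^+$ of the two orbits. Put $w_i=\langle W(x_i)-W(y_i),x_i-y_i\rangle\ge0$ and $w_i'=\langle g_i-b_i,x_i-y_i\rangle-w_i\ge0$. Then

$$\|x_{i+1}-y_{i+1}\|^2+2w'_{i+1}\le\|(I-W)x_i-(I-W)y_i\|^2\le\|x_i-y_i\|^2-w_i.$$

Consequently

$$G:=\|x_0-y_0\|^2-\|x_3-y_3\|^2\ge w_1+w_1'+w_2\ge\langle g_1-b_1,x_1-y_1\rangle\ge0.$$

Now (2.7) proves (ii) with $b=b_1$.

(iii) We have $x_1-x_2=g_2+d$, where $d=W(x_1)-W(x_2)$. Apply (ii) with $(z,g)=(x_2,g_2)$ and use (2.6). This gives $r(x_3)^2\le r(y_0)^2+2\sigma G+\|d\|^2$. By cocoercivity and (3.15),

$$\|d\|^2\le2\|W(y_1)-W(y_2)\|^2+4(w_1+w_2)\le2(r(y_0)^2-r(y_3)^2)+4G.$$

Put $a=1/(6\sigma)$. For $s\ge2a$ it follows that

$$\|x_3-y_3\|^2+s\,r(y_3)^2+a\,r(x_3)^2\le\|x_0-y_0\|^2+(s+a)r(y_0)^2.$$

Since $y_0$ is arbitrary, (3.12) holds for these $s$.

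Now let $s<2a$, so that $s+a\le1/2$. Put $e=(I-W)x_0-(I-W)y_0$ and $e'=W(x_1)-W(y_0)$. Then $\|e\|\le\|x_0-y_0\|$ and $y_0-x_1=g_1-e-e'$. Cocoercivity and (2.6) give

$$-2\|e'\|^2\ge2\langle g_1-A^\circ y_0,g_1-e-e'\rangle\ge\|g_1\|^2-r(y_0)^2-\|e+e'\|^2.$$

Thus $r(x_3)^2\le r(y_0)^2+2\|x_0-y_0\|^2$. Multiply by $s+a$ and use $V(x_3,s)\le s\,r(x_3)^2$. □

**Lemma 3.6.** *Let $S'$ be $a'$-smoothing and $S''$ be $a''$-smoothing. Suppose $p(S')+2h^2\le a'$ and $h^2\le a''$. Then $(S',h,S'')$ is $(a'+a''-h^2)$-smoothing. Here $h=0$ means that no step is inserted.*

*Proof.* By Lemma 3.5(i) and (2.5), a step $h$ satisfies $V(x^+,s+h^2)\le V(x,s)+h^2r(x)^2$ for $s\ge0$.

Start the joined schedule at $x$. Let $x',x''$ be the points reached at the ends of $S',S''$. Let $r_1,r_2$ be their residuals and $E_1,E_2$ the corresponding values of $E$. Then

$$V(x'',s)+a''r_2^2+E_2\le V(x',s+a''-h^2)+h^2r_1^2.$$

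Taking $s=0$ shows that $r_2\le r_1$. With $a=a'+a''-h^2$, (3.12) for $S'$ now gives

$$V(x'',s)+ar_2^2+E_1+E_2+(a'-h^2)(r_1^2-r_2^2)\le V(x,s+a).$$

For the joined schedule, $E(x)\le E_1+E_2+(p(S')+h^2)(r_1^2-r_2^2)$. The assertion follows. □

In particular, if $S$ is $a$-smoothing and $p\le a$, then $S^m$ is $ma$-smoothing. This additive growth only gives the rate $n^{-1/2}$. The next three lemmas show that repetition does better.

**Lemma 3.7.** *Let $y_0,\dots,y_n$ be an implicit orbit and let $z$ be the flow from $y_0$. Then, for all $i$,*

$$\|y_i-z(t_i)\|^2\le2\sigma\big(\max_lh_l^2\big)\big(r(y_0)^2-r(y_n)^2\big).$$

*Proof.* Put $w=(y_i-y_{i+1})/h_i$ and $\varepsilon_i=r(y_i)^2-r(y_{i+1})^2$. We claim that, whenever $g\in A\bar z$,

$$\langle g-w,y-\bar z\rangle\le\sigma h_i\varepsilon_i\quad\text{for }y\in\{y_i,y_{i+1}\}.\tag{3.16}$$

For a long step, $w\in Ay_{i+1}$, so the case $y=y_{i+1}$ follows from monotonicity. For $y=y_i$, (2.7) gives the bound $\sigma h_i\langle A^\circ y_i-w,w\rangle$, which is at most $\sigma h_i\varepsilon_i$ by (2.5).

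For a short step, $w-W(y_i)\in N_C(y_{i+1})$. By (1.4) and (3.15),

$$\langle g-w,y_{i+1}-\bar z\rangle\le\sigma\langle W(y_i)-W(y_{i+1}),w\rangle=\sigma\langle w-g^+,w\rangle\le\sigma\varepsilon_i.$$

Also $\langle g-W(y_i),y_i-\bar z\rangle\le0$. Hence (3.14) and (3.15) give

$$\langle g-w,y_i-\bar z\rangle\le\langle W(y_i)-w,y_i-\bar z\rangle\le\langle W(y_i)-w,w\rangle\le\varepsilon_i.$$

This proves (3.16), and by linearity it holds on the whole segment $[y_i,y_{i+1}]$. If $y(t)$ is the piecewise linear interpolant, then $\frac d{dt}\|y(t)-z(t)\|^2\le2\sigma h_i\varepsilon_i$ almost everywhere on $[t_i,t_{i+1}]$. Integration completes the proof. □

From now on, $K=\lceil156\sigma\rceil$.

**Lemma 3.8.** *Let $S$ be $a$-smoothing with $a\ge1$, $3p\le a$ and $Ka\le\tau^2$. Let $x\in C$ and $\Delta=r(x)^2-r(F^{2K}x)^2$. There exist $g_*\in Az_*$ and $t_*\in[2\tau,3\tau]$ such that the orbit of $x$ under $S$ satisfies*

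$$\|g_*\|^2\ge r(x)^2-7\Delta,\qquad\|x_i-z_*-(t_*-t_i)g_*\|\le80\tau\sqrt\Delta\quad\text{for all }i.$$

*Proof.* Let $(x_i)_{i\le n}$ and $(y_i)_{i\le n}$ be the orbit and the implicit orbit of $x$ under $S^K$. Put $\Delta'=r(x)^2-r(y_n)^2$. The schedule $S^K$ is $Ka$-smoothing, so its value of $E(x)$ is at most $Ka\Delta$. Short steps are nonexpansive. Hence Lemma 3.5(i) gives

$$\|x_i-y_i\|^2\le\sum_{l\text{ long}}h_l^2\big(r(x_l)^2-r(y_n)^2\big)_+\le Ka\Delta+Kp\Delta'.$$

Applying (3.13) to $S^K$ at the point $x_n=F^Kx$, we get

$$r(x)^2-r(y)^2\le\Delta+\frac{\|x_n-y\|^2}{Ka}\quad\forall y\in C.\tag{3.17}$$

For $y=y_n$ this gives $\Delta'\le2\Delta+\Delta'/3$. So $\Delta'\le3\Delta$ and $\|x_i-y_i\|^2\le2Ka\Delta$.

Let $z$ be the flow from $x$. Every step satisfies $h_l^2\le a$, so Lemma 3.7 gives $\|y_i-z(t_i)\|^2\le6\sigma a\Delta\le Ka\Delta$. Therefore

$$\|x_i-z(t_i)\|^2\le6Ka\Delta\le6\tau^2\Delta.\tag{3.18}$$

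Now (3.17) with $y=z(K\tau)$ shows that $r(x)^2-r(z(K\tau))^2\le7\Delta$.

Lemma 3.4 with $\theta=3\tau$ gives $\int_0^{3\tau}\|g-v\|^2\le252\tau\Delta$, where $v=v(0,3\tau)$. Choose $t_*\in[2\tau,3\tau]$ with $\|g(t_*)-v\|^2\le252\Delta$. Put $z_*=z(t_*)$ and $g_*=g(t_*)$. The first assertion holds because $t_*\le K\tau$. For $0\le t\le\tau$,

$$\|z(t)-z_*-(t_*-t)g_*\|\le\int_0^{3\tau}\|g-g_*\|\le3\tau(\sqrt{84}+\sqrt{252})\sqrt\Delta\le76\tau\sqrt\Delta.$$

Together with (3.18), this proves the second assertion. □

Put $c_1=40000$ and $q=c_1/(1+c_1)$. We choose the absolute constant $c_0$ so large that $M\ge c_0\sigma\log(2\sigma)$ implies

$$q^{\lfloor(M-1)/(4K)\rfloor}\le\frac1{36M^2}.\tag{3.19}$$

In particular, $M>4K$.

**Lemma 3.9.** *Assume (3.19). Let $S$ be $a$-smoothing with*

$$a\ge1,\qquad3p\le a,\qquad2Ma\le\tau^2\le9M^2a.\tag{3.20}$$

*Then $S^M$ is $\tau^2$-smoothing.*

*Proof.* Fix $x,\bar y\in C$ and put $\beta=r(\bar y)$. For $0\le j\le M$ define

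$$x^j=F^jx,\qquad\phi_j=r(x^j)^2-\beta^2,\qquad D_j=\sup_{s\ge0}\{V(x^j,s)-s\beta^2\}\ge0.$$

For $j\ge1$ let $E_j=E(x^{j-1})$. The numbers $\phi_j$ are nonincreasing, $D_0\le\|x-\bar y\|^2$, and (3.12) gives

$$D_j+a\phi_j+E_j\le D_{j-1}.\tag{3.21}$$

The value $\bar E$ of $E(x)$ for $S^M$ satisfies $\bar E\le\sum_{j=1}^M[E_j+p(\phi_j-\phi_M)]$. Since $\bar y$ is arbitrary, it suffices to prove

$$D_M+\tau^2\phi_M+\bar E\le D_0.\tag{3.22}$$

Summing (3.21) gives $D_M+Ma\phi_M+\bar E\le D_0$. This proves (3.22) if $\phi_M\le0$.

Suppose that $\phi_M>0$, and set

$$\Lambda_j=D_j+\sum_{i=1}^j(E_i+p\phi_i),\qquad\Sigma=\Lambda_0-\Lambda_M.$$

By (3.21), $\Lambda_j$ is nonincreasing and $\phi_1\le2\Sigma/a$. Also $\Sigma\le D_0-D_M-\bar E$. So it remains to show that $\tau^2\phi_M\le\Sigma$.

Fix $j\le M-2K$ and apply Lemma 3.8 at $x^j$, with $\Delta=\phi_j-\phi_{j+2K}$. Let $(x_i)$ be the orbit of $x^j$ under $S$. Let $y'$ be the end of the implicit orbit of an arbitrary $y\in C$.

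Give each long step the weight $\omega_i=h_i$. Give the second step of each triple the weight $\omega_i=1/2$, and all other steps the weight $0$. Then $\tau/6\le\sum\omega_i\le\tau$, so

$$\gamma:=\frac1\sigma\sum_i\omega_i(t_*-t_i)\in\Big[\frac{\tau^2}{6\sigma},\frac{3\tau^2}\sigma\Big].$$

Add the inequalities of Lemma 3.5(i) and (ii) along $S$, with $(z,g)=(z_*,g_*)$. Every vector $b$ that occurs has $\|b\|\le r(y)$. For long steps it also has $\|b\|\ge r(y')$. By (2.6) and Lemma 3.8,

$$2\langle g_*-b,x_i-z_*\rangle\ge(t_*-t_i)(\|g_*\|^2-r(y)^2)-6400\tau\Delta.$$

We obtain

$$\|x^{j+1}-y'\|^2+p\,r(y')^2+\gamma\|g_*\|^2\le\|x^j-y\|^2+\gamma r(y)^2+E_{j+1}+p\,r(x^{j+1})^2+\frac{6400\tau^2\Delta}\sigma.$$

Since $r(y')\le r(y)$, it follows for every $s\ge0$ that

$$V(x^{j+1},s+p)+\gamma\|g_*\|^2\le V(x^j,s+\gamma)+E_{j+1}+p\,r(x^{j+1})^2+\frac{6400\tau^2\Delta}\sigma.$$

Replace $s$ by $s+a-p$ and apply (3.12) at $x^{j+1}$. Then use $V(x^j,s')\le D_j+s'\beta^2$ and take the supremum over $s$. This gives

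$$D_{j+2}+a\phi_{j+2}+E_{j+2}+\gamma(\phi_j-7\Delta)\le D_j+E_{j+1}+p\phi_{j+1}+\frac{6400\tau^2\Delta}\sigma.$$

We have $E_{j+1}\le a\Delta$ and $2p\phi_{j+1}+(p-a)\phi_{j+2}\le a\Delta$, while $a\le\tau^2/\sigma$. Hence $\Lambda_{j+2}+\gamma\phi_j\le\Lambda_j+6424\tau^2\Delta/\sigma$, and so

$$\phi_j\le\frac{6\sigma}{\tau^2}(\Lambda_j-\Lambda_{j+2})+c_1(\phi_j-\phi_{j+2K}).\tag{3.23}$$

For $i\le M-4K$, average (3.23) over $j=i,i+2,\dots,i+2K-2$. Since $6\sigma/K\le1/2$,

$$\phi_{i+4K}\le\frac\Sigma{2\tau^2}+c_1(\phi_i-\phi_{i+4K}).$$

Equivalently, $\phi_{i+4K}-\Sigma/(2\tau^2)\le q\,(\phi_i-\Sigma/(2\tau^2))$. Iterating from $i=1$ and using (3.19) and (3.20), we conclude that

$$\phi_M\le\frac\Sigma{2\tau^2}+\frac1{36M^2}\cdot\frac{2\Sigma}a\le\frac\Sigma{\tau^2}.\qquad\square$$

*Proof of Theorem 3.1.* Put $a_0=M/(6\sigma)$, $a_{k+1}=7\tau_k^2/4$ and $p_k=p(S_k)$. We show by induction that $S_k$ is $a_k$-smoothing and satisfies (3.20). For $k=0$ this follows from Lemmas 3.5(iii) and 3.6, since $p_0=0$ and $\tau_0=3M$.

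Assume it for $k$. By Lemma 3.9, $S_k^M$ is $\tau_k^2$-smoothing. Moreover $p(S_k^M)=Mp_k\le\tau_k^2/6$. Lemma 3.6 with $h=\tau_k/2$ shows that $S_{k+1}$ is $a_{k+1}$-smoothing. Also

$$p_{k+1}\le\tau_k^2/3+\tau_k^2/4=a_{k+1}/3.$$

The other conditions in (3.20) follow from $\tau_{k+1}=\rho\tau_k$ and $2M\le\rho\le3M$. This completes the induction.

In (3.13), take $y$ to be the solution nearest to $x_0$. Then

$$a_kr(x_{n_k})^2+E(x_0)\le R^2,\tag{3.24}$$

where $E$ refers to $S_k$. Since $a_k\ge\rho^{2k}$ and $\rho=(2M)^{1+\delta}$, this proves (i). For (ii), choose $k$ with $n_k\le n<n_{k+1}$ and note that $n<8M^2(2M)^k$.

For (iii), put $\alpha_j=h_j^2r(x_j)^2$ at long steps and $\alpha_j=0$ otherwise. By (3.24) and $p_k\le a_k$, we have $\sum_j\alpha_j\le R^2$. The map $T=P_C(I-W)$ is a composition of two firmly nonexpansive maps, and $\operatorname{Fix}T=\mathrm{VIP}(W,C)$. So for every solution $w$, a short step satisfies

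$$\|x_{j+1}-w\|^2\le\|x_j-w\|^2-\tfrac12\|x_j-Tx_j\|^2.$$

By Lemma 3.5(i), a long step satisfies $\|x_{j+1}-w\|^2\le\|x_j-w\|^2+\alpha_j$. At such a step $h_j\ge1$, so (3.14) gives $\|x_j-Tx_j\|^2\le\alpha_j$. Hence $\sum_j\|x_j-Tx_j\|^2<\infty$, and Lemma 2.3 applies. □

The dependence on the condition number improves as well.

**Corollary 3.1.** *Under the hypotheses of Theorem 3.1, suppose that $\mu\operatorname{dist}(x,\mathrm{VIP}(W,C))\le r(x)$ on $C$, where $0<\mu\le L$. This holds, for example, if $W$ is $\mu$-strongly monotone. Then (1.2), with suitable periodic steps, halves the distance to the solution set over each period, and the period is at most $8M^2(2L/\mu)^{1/(1+\delta)}$.*

*Proof.* Repeat $S_k$, where $k$ is the least integer with $\rho^k\ge2L/\mu$, and apply Theorem 3.1(i). □

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, method (1.2) with $\lambda_j=1/L$ satisfies $r(x_n)\le3M^2LR/n$ for all $n\ge3M$.*

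*Proof.* Start from $S_0$ and apply Lemma 3.9 repeatedly. For $k\ge1$, the schedule of $3M^{k+1}$ short steps is $9M^{2k}$-smoothing. Thus $r(x_n)\le RM^{-k}$ at $n=3M^{k+1}$ for every $k\ge0$. The residual is nonincreasing by (3.15), which gives the bound for the other $n$. □

## 4. Directions with constant coefficients

We now show that a fixed recurrence cannot replace the varying steps of Algorithm 1.

**Example 4.1.** Let $C=H=\mathbb R^2$, identified with $\mathbb C$. Let $W_z(x)=zx$ for

$$z\in Z=\{z:0<|z|\le\tfrac12,\ |\arg z|\le\pi/3\}.$$

Then $W_z$ is $1$-cocoercive, since $\operatorname{Re}z\ge|z|^2$. The maximum of $\langle z(w-y),x-w\rangle$ over $w$ is $|z|^2|x-y|^2/(4\operatorname{Re}z)$, so (1.4) holds with $\sigma=1$. The only solution is $0$.

Call a method *stationary* if it stores finitely many vectors, one of which is $x_j$, and updates them at each iteration by the same finite sequence of evaluations of $W$ and linear combinations. The initialization from $x_0$ is another such sequence. All coefficients are fixed real numbers, and $x_j=x_0$ when $W=0$.

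Method (1.3) with constant $\lambda_j$ and $\Theta_j$ and with $d_0=-W(x_0)$ is stationary. So are its constant-coefficient variants with any finite number of previous directions or inertial terms.

**Theorem 4.2.** *Suppose a stationary method started at $x_0=1$ has bounded iterates $x_j$ on each $W_z$, $z\in Z$. Then there is $c>0$, depending on the method, such that*

$$\sup_{z\in Z}|W_z(x_j)|\ge\frac c{j\log^2j}\quad\text{for all }j\ge2.$$

*Proof.* We have $x_j=f_j(z)=e^{\mathsf T}B(z)^jb(z)$, where $e$ is a coordinate vector and $B$, $b$ have polynomial entries. Moreover $f_j(0)=1$. Write

$$\sum_{j\ge0}f_j(z)w^{-j-1}=e^{\mathsf T}(w-B(z))^{-1}b(z)=\frac{P(z,w)}{Q(z,w)}$$

in lowest terms. Since $Q$ divides $\det(w-B(z))$, we may take it monic in $w$, of degree $d\ge1$. For all but finitely many $z$, the polynomials $P(z,\cdot)$ and $Q(z,\cdot)$ have no common root. Boundedness of the iterates and continuity of the roots therefore place all roots of $Q(z,\cdot)$ in the closed unit disc, for every $z\in Z\cup\{0\}$.

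Near $z=0$, each nonconstant root has a Puiseux expansion $w_0+\alpha z^s+\cdots$, with $\alpha\ne0$ and rational $s>0$. Suppose that $|w_0|=1$ and $s<1$. Let $l\ge2$ be the reduced denominator of $s$. Continuation around $0$ multiplies $\alpha$ by any $l$th root of unity $\omega$. Hence

$$\operatorname{Re}(\bar w_0\alpha\omega e^{is\varphi})\le0\quad\text{for all such }\omega\text{ and all }|\varphi|\le\pi/3.$$

The sum over $\omega$ is zero, so each term vanishes on an interval of $\varphi$. This is impossible. Consequently there are $b_0>0$ and $\epsilon\in(0,1/2]$ such that all roots satisfy $|w|\le1+b_0|z|$ for all complex $z$ with $|z|\le\epsilon$.

Let $|z|\le\epsilon/j$. On the circle $|w|=1+(b_0\epsilon+1)/j$ we have $|Q|\ge j^{-d}$. Cauchy's formula gives $|f_j(z)|\le G:=b_1j^d$, where $b_1\ge1$ does not depend on $j$.

Put $\psi(\zeta)=\zeta f_j(\epsilon\zeta/j)$ and $\eta=\max_{[0,1]}|\psi|$. Then $\psi'(0)=1$, $\eta>0$, and $|\psi|\le G$ on the unit disc. In the unit disc slit along $[0,1)$, the harmonic measure of the circle at $\zeta$ is at most $\frac4\pi\arctan\sqrt{|\zeta|}\le2\sqrt{|\zeta|}$. The two-constants theorem and Cauchy's estimate give

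$$t\le\eta\,(G/\eta)^{2\sqrt t}\quad(0<t<1).$$

Taking $t=1/16$ shows that $G/\eta\le256G^2$. Taking $t=\log^{-2}(256G^2)$ then gives $\eta\ge e^{-2}\log^{-2}(256G^2)$. Finally, $\sup_{z\in Z}|zf_j(z)|\ge\epsilon\eta/j$. □

## 5. Application

Consider the multiclass migration model of [17], also used in [2], in the case where interactions are local. There are $J$ classes of migrants. Let $f_{il}\in\mathbb R^J_+$ be the flow from country $i$ to country $l\ne i$, and let $\bar q_i\in\mathbb R_+^J$ be the initial population of country $i$. The final population is

$$q_i=\bar q_i+\sum_lf_{li}-\sum_lf_{il},\qquad\text{briefly }q=\bar q+Bf.$$

The feasible set $C$ is given by $f\ge0$, $\sum_lf_{il}\le\bar q_i$, and nonnegative upper bounds on selected sums of flows. With utilities $u_i(q_i)$ and movement costs $c_{il}(f_{il})$, the equilibria are the solutions of (1.1) for

$$W(f)=c(f)-B^{\mathsf T}u(\bar q+Bf).$$

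This operator is generally not a gradient when the classes affect one another unequally.

**Theorem 5.3.** *Suppose that each map $c_{il}$ and $-u_i$ on $\mathbb R^J$ is the sum of*

- *a Lipschitz gradient of a convex function, and*
- *a map that is either zero, or is $\mu$-strongly monotone and $\ell$-Lipschitz with $\ell/\mu\le\chi$.*

*The constants $\mu$ and $\ell$ may differ from map to map. Then Theorem 3.1 applies with $\sigma=\max\{1,\chi^2/4\}$ and some finite $L$. In particular, the exponent $1+\delta$ can be chosen to depend only on $\chi$.*

*Proof.* Gradients of convex functions are 3-cyclically monotone, so they satisfy (1.4) with $\sigma=1$. When Lipschitz, they are cocoercive [4]. A map $w$ of the second kind is also cocoercive. If it is nonzero and $t=\|z-y\|$, then

$$\langle w(z)-w(y),x-z\rangle\le\ell t\|x-y\|-\mu t^2\le\frac{\ell^2}{4\mu}\|x-y\|^2\le\frac{\chi^2}4\langle w(x)-w(y),x-y\rangle.$$

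Inequality (1.4), with the same $\sigma$, is preserved by sums and by the operation $w\mapsto D^{\mathsf T}w(\bar q+D\,\cdot)$ for any matrix $D$. These operations also preserve cocoercivity, with a different constant. Hence $(A_2)$ holds. The set $C$ is nonempty, compact and convex, so $(A_1)$ and $(A_3)$ hold. □

Thus the exponent is independent of the number of countries, of the quotas, and of differences in scale between countries or routes.

## 6. Conclusion

For cocoercive angle-bounded variational inequalities, the projection method can be accelerated beyond the order $1/n$ by its step sizes alone, and it keeps its weak convergence. No potential, compactness or strong monotonicity is needed. A constant step already attains the order $1/n$, and a convergent method with a constant-coefficient conjugate gradient-type direction cannot improve that exponent.

The result concerns the order of convergence. The constant $c_0$ in the proof is very large, and no practical speed-up is claimed for this particular schedule. The best exponent attainable by step sizes for a given $\sigma$ is not determined here.
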